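# Self-Revealing Prices in Mean Field Games with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field game of Casgrain and Jaimungal, traders learn about a latent state from a price that their own trades move, so their information is part of the equilibrium. We ask whether this price can tell them more than the unaffected price would, although no trader has another source of information. Call $t$ a *quiet time* if the diffusive volatility satisfies $\int_t^{t+\epsilon}\sigma_u^{-2}du=\infty$ for every $\epsilon>0$. For a class of jump-diffusion models with an exogenous latent state, we prove that all equilibria agree up to the first quiet time, and that there is exactly one if no quiet time occurs. When the latent state is a finite Markov chain acting through the jump intensities, the converse holds for all but countably many horizons: at a quiet time, the price can disclose the state. In that model, under uncorrelated Heston volatility, uniqueness is equivalent to Feller's condition. The pure-jump example of Casgrain and Jaimungal has a continuum of equilibria, and the one they compute is not robust to an arbitrarily small fraction of informed traders. Without exogeneity, even a model with Brownian noise and bounded alpha can have several equilibria, or none.

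## 1. Introduction

Traders study prices to infer what they cannot see, and by acting on their inferences they move those prices. A model with both effects is circular: information determines order flow, order flow determines the price, and the price determines information.

Mean-field games (MFGs) of optimal trading usually avoid this circle by giving agents a fixed filtration, as in [3], [9] and [16]. Casgrain and Jaimungal [4] instead let agents observe only the impacted price and their own inventory. They solve the game in closed form, in terms of conditional expectations given the price filtration. Their existence and uniqueness arguments hold this filtration fixed, and so do not decide which filtrations occur in equilibrium. The sequel [5] lets agents observe order flows as well. For a market-clearing MFG in which the price enters the agents' filtration, [6] proves the existence of weak equilibria under a projected consistency condition.

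The difficulty has two older relatives. In static rational expectations models, prices may reveal information, and equilibria may fail to exist ([14], [17]). In stochastic control, feedback may change the observation filtration ([2], [18]). The survey in [10] describes the usual remedies, which restrict the feedback laws or pass to a weak formulation.

Here we impose nothing on the order flow beyond the equilibrium condition of [4], and ask whether traders can learn from each other what none of them knows. It is tempting to answer no, since they can subtract their own impact from the price. This shows that they know the unaffected price, but not that they know nothing more. We show that the answer is governed by a one-sided integral test on the volatility. To our knowledge, neither this criterion nor the multiplicity of equilibria in the model of [4] has been noticed before.

Our proofs adapt three known ideas: the Girsanov argument behind weak formulations of partially observed control, the Gronwall approach of Allinger and Mitter [1] to the innovations problem, and Tsirelson's infinite chain of signs [18].

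Section 2 defines the game. Section 3 proves existence and uniqueness in the absence of quiet times. Section 4 constructs self-revealing equilibria and studies robustness. Section 5 gives the Brownian counterexamples, and Section 6 concludes. The proofs are in the appendices.

## 2. Model Setup

We work on $[0,T]$ with a filtration $\mathcal G$. All filtrations satisfy the usual conditions, and $\mathcal F^X$ is the one generated by $X$. For càdlàg $X$, $\mathcal F^X_t$ is the completion of $\sigma(X_{[0,t]})$ for all but countably many $t$. Trading rates are identified $\mathbb P\times dt$ almost everywhere, so we use either σ-field in their formulas. We write $\mathbb H^2$ for the processes with $\mathbb E\int_0^T\nu_t^2dt<\infty$.

### 2.1. The Mean-Field Game

The unaffected price is $F_t=S_0+\int_0^tA_udu+M_t$, where $A\in\mathbb H^2$ is $\mathcal G$-predictable and $M$ is a square-integrable $\mathcal G$-martingale. There are $K$ sub-populations, with proportions $p_k>0$, mean initial inventories $\bar m_k$, and parameters $a_k,\Psi_k>0$ and $\phi_k\ge0$. If their trading rates are $\boldsymbol\nu=(\nu^k)_{k\le K}$, the price is
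$$S_t=F_t+\lambda\int_0^t\bar\nu_u\,du,\qquad \bar\nu=\sum_kp_k\nu^k,\qquad\lambda>0.$$

Given a drift $\mu\in\mathbb H^2$ and a filtration $\mathcal H\subseteq\mathcal G$, let $R_k^{\mathcal H}\mu$ be the unique maximizer, among $\mathcal H$-predictable $\nu\in\mathbb H^2$, of
$$\mathbb E\Big[\int_0^T(q_t\mu_t-a_k\nu_t^2-\phi_kq_t^2)\,dt-\Psi_kq_T^2\Big],\qquad q_t=\bar m_k+\int_0^t\nu_u\,du.$$
This is the limiting objective of [4], up to a constant. An individual's independent initial inventory adds to their rate a term that averages out [4, Section 3], so we work with sub-population averages.

### 2.2. Price-Generated Information

**Definition 2.1.** The vector $\boldsymbol\nu$ is an *$\mathcal H$-solution* if $\nu^k=R_k^{\mathcal H}(A+\lambda\bar\nu)$ for every $k$. A $\mathcal G$-predictable $\boldsymbol\nu$ is an *equilibrium* if it is an $\mathcal F^S$-solution, where $S$ is its own price.

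For a fixed filtration, the solution is the one found in [4]. Write $\boldsymbol q$ for the vector of inventories.

**Proposition 2.2.** *For every $\lambda\ge0$ and $\mathcal H\subseteq\mathcal G$ there is exactly one $\mathcal H$-solution $\boldsymbol\nu^{\mathcal H}$. It has bounded paths and satisfies*
$$\boldsymbol\nu_t=G_t\boldsymbol q_t+\int_t^T\boldsymbol\rho(t,u)\,\mathbb E[A_u\mid\mathcal H_t]\,du.\tag{2.1}$$
*Here $G$ and $\boldsymbol\rho$ are deterministic, real-analytic functions of $T-t$ and $T-u$. They do not depend on $(A,M,\mathcal H)$, and $\rho^k(t,t)=1/(2a_k)$.*

*Proof.* See Appendix A. ∎

Thus $\boldsymbol\nu^{\mathcal H}$ is an equilibrium whenever its price generates $\mathcal H$. In any equilibrium $F=S-\lambda\int\bar\nu$ is observed, so $\mathcal F^F\subseteq\mathcal F^S$. We call $\boldsymbol\nu^*=\boldsymbol\nu^{\mathcal F^F}$ the *filtering solution*. It is the one simulated in [4].

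### 2.3. The Latent Alpha Model

**Assumption 2.3.** The unaffected price is
$$F_t=S_0+\int_0^tf(\Theta_u)\,du+\int_0^t\sigma_u\,dW_u+\alpha(L^+_t-L^-_t),\qquad\alpha\ge0,$$
with all processes $\mathcal G$-adapted and with $L^\pm$ omitted if $\alpha=0$. Moreover:

1. $\Theta$ is càdlàg with values in $\mathbb R^d$, and $\mathbb E\sup_t|\Theta_t|^2<\infty$. The volatility $\sigma\ge0$ is in $\mathbb H^2$ and is independent of $\Theta$.
2. (*Exogeneity.*) In the filtration $\mathcal G$ enlarged at time $0$ by the whole paths of $\Theta$ and $\sigma$, $W$ is a Brownian motion, and $L^\pm$ are counting processes without common jumps and with intensities $\gamma^\pm(F_{t-},\Theta_{t-})$.
3. The functions $f$ and $\gamma^\pm$ are Lipschitz, $\inf\gamma^\pm>0$, and $f(\theta)+\alpha(\gamma^+-\gamma^-)(x,\theta)=h(\theta)-\kappa x$ for a function $h$ and a constant $\kappa$.

The latent state need not be Markov or bounded. The assumption covers both examples of [4]. The first has $\alpha=0$ and constant $\sigma$. The second, used in the simulations there, has $f=\sigma=0$ and $\gamma^\pm(x,\theta)=\gamma_0+\kappa_0(\theta-x)_\pm$.

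We have $A_t=h(\Theta_{t-})-\kappa F_{t-}$. Solving the linear equation for $F$ shows that, when $\mathcal F^F\subseteq\mathcal H\subseteq\mathcal G$, formula (2.1) becomes
$$\boldsymbol\nu_t=G_t\boldsymbol q_t+\boldsymbol e_tF_t+\pi_t(\boldsymbol\Phi_t).\tag{2.2}$$
Here $\pi_t$ is the conditional law of the whole path of $\Theta$ given $\mathcal H_t$, and
$$\boldsymbol e_t=-\kappa\int_t^T\boldsymbol\rho(t,u)e^{-\kappa(u-t)}du,\qquad \boldsymbol\Phi_t(\theta)=\int_t^T\boldsymbol\rho(t,u)\Big(h(\theta_u)-\kappa\int_t^ue^{-\kappa(u-s)}h(\theta_s)\,ds\Big)du.$$

## 3. Uniqueness up to the First Quiet Time

**Definition 3.1.** A time $t\in[0,T)$ is *quiet* if $\int_t^{t+\epsilon}\sigma_u^{-2}du=\infty$ for all small $\epsilon>0$, where $1/0=\infty$. Let $\tau$ be the infimum of the quiet times, with $\tau=T$ if there are none.

If $\tau<T$, then $\tau$ is itself quiet. It is an $\mathcal F^F$-stopping time, because $\sigma$ can be read from the quadratic variation.

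**Theorem 3.2.** *Under Assumption 2.3:*

1. *Every equilibrium equals $\boldsymbol\nu^*$ on $[0,\tau)$.*
2. *If $\tau=T$ almost surely, or if $f=0$, then the price of $\boldsymbol\nu^*$ generates $\mathcal F^F$, so $\boldsymbol\nu^*$ is an equilibrium.*

*In particular, if almost surely no quiet time occurs, there is exactly one equilibrium.*

*Proof.* See Appendix B. ∎

Any constant $\sigma>0$, however small, gives uniqueness for every size of permanent impact. The test is also one-sided. If $\sigma_t=t_0-t$ before $t_0$ and $\sigma_t=1$ afterwards, then $\int_0^T\sigma^{-2}dt=\infty$, yet no time is quiet.

## 4. Self-Revealing Equilibria

At a quiet time the drift of the price can be measured exactly. The crowd's trading rate is then public, and it can carry a message. We show this in a model where the unaffected price does not itself disclose the state.

**Assumption 4.1** (*tick model*). Assumption 2.3 holds with $f=0$ and $\alpha>0$. The process $\Theta$ is a time-homogeneous Markov chain with at least two, and finitely many, states $\theta_i$. Each state has positive initial probability, and the values $h(\theta_i)$ are distinct.

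This is the simulated model of [4] with a diffusive term added. Define
$$\chi_i(T-t)=\mathbb E\big[\boldsymbol p^\top\boldsymbol\Phi_t(\Theta)\mid\Theta_t=\theta_i\big],\qquad Z=\{z>0:\chi_i(z)=\chi_j(z)\text{ for some }i\ne j\}.$$
Thus $\chi_i$ is the contribution of a known state $\theta_i$ to the aggregate trading rate. Each $\chi_i$ is analytic on $[0,\infty)$, and
$$\chi_i(z)=z\,h(\theta_i)\sum_k\frac{p_k}{2a_k}+O(z^2).$$
Hence $Z$ meets every bounded interval in a finite set. It depends on neither $\sigma$ nor $T$.

### 4.1. Revelation at a Quiet Time

**Theorem 4.2.** *Under Assumption 4.1, let $s\in[0,T]$ and $E_s=\{\tau<s,\ T-\tau\notin Z\}$. There is an equilibrium whose price filtration is generated by $F$ and the process $\Theta_\tau\mathbf 1_{E_s}\mathbf 1_{\{t\ge\tau\}}$. Different values of $\mathbb P(E_s)$ give different equilibria.*

*Consequently, if $\mathbb P(T-\tau\in Z)=0$, the equilibrium is unique if and only if almost surely no quiet time occurs.*

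*Proof.* See Appendix C.1. ∎

For a model given on $[0,\infty)$, the condition $\mathbb P(T-\tau\in Z)=0$ excludes at most countably many horizons, since a distribution has countably many atoms. As an example, take $\sigma_t=|t-t_0|^b$ with $b>0$, $0\le t_0<T$ and $T-t_0\notin Z$. Uniqueness then holds exactly when $b<1/2$.

**Corollary 4.3.** *Under Assumption 4.1, let $\sigma=\sqrt V$, where*
$$dV_t=\beta(v-V_t)\,dt+\varsigma\sqrt{V_t}\,dB_t,\qquad V_0,\beta,v,\varsigma>0,$$
*and $B$ is a Brownian motion independent of $(\Theta,W)$. For every $T$, the equilibrium is unique if Feller's condition $2\beta v\ge\varsigma^2$ holds. Otherwise there is a continuum of equilibria.*

*Proof.* See Appendix C.2. ∎

### 4.2. Pure-Jump Prices

When $\sigma=0$ every time is quiet, and the latent state can be disclosed permanently.

**Theorem 4.4.** *Under Assumption 4.1 with $\sigma=0$, let $s\in[0,T)$ with $T-s\notin Z$. There is an equilibrium whose price filtration is generated by $F$ and $\Theta_t\mathbf 1_{\{t\ge s\}}$. These equilibria are distinct. In particular, the example simulated in [4] has a continuum of equilibria.*

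*Proof.* See Appendix C.3. ∎

In these equilibria the crowd trades on $\Theta$, and each agent reads $\Theta$ from the crowd's trades.

### 4.3. A Small Fraction of Informed Traders

One might dismiss such equilibria because nobody brings the information to the market. To test this, let a fraction $\delta\in(0,1)$ of sub-population 1 observe $\mathcal G$. A *$\delta$-equilibrium* is defined as in Definition 2.1, except that
$$\nu^1=\delta R_1^{\mathcal G}\mu+(1-\delta)R_1^{\mathcal F^S}\mu,\qquad\mu=A+\lambda\bar\nu.$$

**Proposition 4.5.** *In the setting of Section 2.1, suppose that $F-S_0$ is the sum of its finitely many jumps.*

1. *For every $\delta$, the $\delta$-equilibria are exactly the equilibria satisfying $\nu^1=R_1^{\mathcal G}(A+\lambda\bar\nu)$.*
2. *If $K=1$, the equilibria are exactly the $\boldsymbol\nu^{\mathcal H}$ with $\mathcal F^F\subseteq\mathcal H\subseteq\mathcal G$, and the only $\delta$-equilibrium is $\boldsymbol\nu^{\mathcal G}$.*
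3. *Under Assumption 4.1 with $\sigma=0$, and for any $K$, the $\mathbb H^2$-distance from $\boldsymbol\nu^*$ to the $\delta$-equilibria is bounded below by a positive constant independent of $\delta$.*

*Proof.* See Appendix C.4. ∎

By contrast, if $\mathcal G=\mathcal F^{(F,\Theta)}$ and $T\notin Z$, the equilibrium of Theorem 4.4 with $s=0$ is a $\delta$-equilibrium for every $\delta$. The fully revealing equilibrium survives the perturbation, and the filtering solution does not.

## 5. Brownian Noise without Exogeneity

The general framework of [4] only asks that $M$ be a $\mathcal G$-martingale. In that generality, Brownian noise guarantees neither existence nor uniqueness.

**Theorem 5.1.** *Fix any $T$, any $\lambda>0$ and any population parameters. There are models as in Section 2.1, with $M=W$ a standard $\mathcal G$-Brownian motion and $A$ bounded, of each of the following kinds.*

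1. *The alpha is $A=\xi\mathbf 1_{[t_0,t_1)}$, where $\xi$ is a fair random sign independent of $W$ and $0<t_0<t_1<T$. The filtering solution is an equilibrium. In a second equilibrium, the price determines $\xi$ strictly before $t_0$.*
2. *There is no equilibrium.*

*Proof.* See Appendix D. ∎

In the first model, $(A,W)$ has the same law as in a model covered by Theorem 3.2. Only the filtration differs, so the joint law of alpha and noise does not determine the set of equilibria. The second model follows the logic of Kreps's example [14]: trading on the information removes it from the price.

## 6. Conclusion

For the exogenous models of Assumption 2.3, the filtering solution of [4] is the only equilibrium as long as $\sigma^{-2}$ is integrable to the right of every time. In the tick model this condition is also necessary, apart from the exceptional horizons described after Theorem 4.2.

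We have not determined whether the set $Z$ can be non-empty. We have also not proved a converse when the latent state enters the continuous drift $f$. In that case a quiet time exposes the sum of the latent drift and the price impact, and it is not clear that agents can separate the two.

## Appendix A. Proofs for Section 2

Let $\boldsymbol a,\boldsymbol\phi,\boldsymbol\Psi$ be the diagonal parameter matrices, $J=(2\boldsymbol a)^{-1}$ and $\Lambda=\lambda\mathbf 1\boldsymbol p^\top$. By the first-order condition of [4, Section 3.2], an $\mathcal H$-predictable $\boldsymbol\nu\in\mathbb H^2$ is an $\mathcal H$-solution exactly when
$$-d(2\boldsymbol a\boldsymbol\nu_t)=\big(\mathbb E[A_t\mid\mathcal H_t]\mathbf 1+\Lambda\boldsymbol\nu_t-2\boldsymbol\phi\boldsymbol q_t\big)dt-d\mathcal M_t,\qquad\boldsymbol a\boldsymbol\nu_T=-\boldsymbol\Psi\boldsymbol q_T,$$
for a square-integrable $\mathcal H$-martingale $\mathcal M$.

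Suppose that the Riccati equation $-g'=(\Lambda+g)Jg-2\boldsymbol\phi$, $g_T=-2\boldsymbol\Psi$, has a global solution. Then the system above is equivalent to a linear backward equation for $2\boldsymbol a\boldsymbol\nu-g\boldsymbol q$. Its unique solution gives (2.1), with
$$G=Jg,\qquad\boldsymbol\rho=J\eta\mathbf 1,\qquad\partial_u\eta(t,u)=\eta(t,u)(\Lambda+g_u)J,\qquad\eta(t,t)=I.$$
The integral in (2.1) is dominated by a multiple of the martingale $\mathbb E[\int_0^T|A_u|du\mid\mathcal H_t]$, so the paths are bounded.

It remains to exclude blow-up. The argument in [4] infers that a non-symmetric matrix is negative definite from its eigenvalues, which is not sufficient, so we give a direct proof. We have $g=Y_2Y_1^{-1}$, where
$$Y_1'=JY_2,\qquad Y_2'=2\boldsymbol\phi Y_1-\Lambda JY_2,\qquad(Y_1,Y_2)(T)=(I,-2\boldsymbol\Psi).$$
Global existence and analyticity follow if $Y_1$ is always invertible.

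Suppose that $Y_1(t_0)\boldsymbol v=0$. On $[t_0,T]$ put $\boldsymbol q=Y_1\boldsymbol v$, $x=\lambda\boldsymbol p^\top\boldsymbol q$ and $y_k=2a_kq_k'+x$. Then
$$2a_kq_k'=y_k-x,\qquad y_k'=2\phi_kq_k,\qquad q_k(t_0)=0,\qquad y_k(T)=x(T)-2\Psi_kq_k(T).$$
Let $m=\max|x|$, and suppose that $y_k(t_1)>m$. Note that $q_k$ increases while $y_k>m$.

- If $q_k(t_1)\ge0$, both inequalities persist up to $T$, contradicting the terminal condition.
- If $q_k(t_1)<0$, both persist backwards to $t_0$, contradicting $q_k(t_0)=0$.

By symmetry, $|y_k|\le m$. Now $x'=\sum_kc_k(y_k-x)$ with $c_k=\lambda p_k/(2a_k)$, and $x(t_0)=0$. Hence $m\le(1-e^{-(T-t_0)\sum_kc_k})m$, so $m=0$. Then $y_k=0$ and $\boldsymbol q=0$, which gives $\boldsymbol v=\boldsymbol q(T)=0$. ∎

## Appendix B. Proofs for Section 3

We use the following form of Girsanov's theorem; see [13, Section III.5] and [15, Chapters 7 and 19]. Suppose that $B-\int b\,du$ is a Brownian motion, and that $L^\pm$ have no common jumps and have intensities $g^\pm>0$. Suppose that $b$ and $g^\pm$ are predictable functionals of $(B,L^\pm)$ with $\int(b^2+g^++g^-)du<\infty$ almost surely. Then the law of $(B,L^\pm)$ is absolutely continuous with respect to that of a Brownian motion and two independent unit Poisson processes. On the set where the integral is finite, the density is
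$$\exp\Big(\int b\,dB-\frac12\int b^2du+\sum_\pm\int\big(\log g^\pm\,dL^\pm-(g^\pm-1)\,du\big)\Big).\tag{B.1}$$

Applied to $(W,L^\pm)$, this shows that the law of $F_{[0,t]}$ given $(\Theta,\sigma)$ depends only on $(\Theta,\sigma)_{[0,t]}$. Since $\Theta$ and $\sigma$ are independent, $(\Theta,F_{[0,t]})$ is conditionally independent of $\sigma$ given $\sigma_{[0,t]}$.

Both $S_{[0,t_*]}$ and $F_{[0,t_*]}$ determine $\sigma_{[0,t_*]}$. To compare them at a fixed time $t_*$, we may therefore condition on $\sigma_{[0,t_*]}$ and treat $\sigma$ as deterministic. By the conditional independence just noted, this does not change the filters defining $\boldsymbol\nu^*$ on $[0,t_*]$.

Write $X^c$ for a process $X$ with its jumps removed. For a path $\theta$, set
$$\log\ell_{r,t}(F,\theta)=\int_r^t\frac{f(\theta_u)}{\sigma_u^2}\Big(dF^c_u-\frac12f(\theta_u)\,du\Big)+\sum_\pm\int_r^t\big(\log\gamma^\pm(F_{u-},\theta_{u-})\,dL_u^\pm-\gamma^\pm(F_u,\theta_u)\,du\big),$$
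where the first integral is zero if $f=0$. In the next two lemmas, $\sigma$ is deterministic and $\zeta$ is a $\mathcal G_r$-measurable random element that determines $F_r$.

**Lemma B.1.** *Let $X_t=F_t+\int_r^t\mu_udu$ on $[r,r']$, where $\mu$ has bounded paths and is predictable for the filtration generated by $\zeta$ and $X$. Assume that $\int_r^{r'}\sigma^{-2}du<\infty$, or that $f=\mu=0$. Then, for $t\in[r,r']$,*
$$\mathbb P(\Theta\in d\theta\mid\zeta,X_{[r,t]})\ \propto\ \ell_{r,t}(F,\theta)\,\mathbb P(\Theta\in d\theta\mid\zeta).$$

*Proof.* Condition on $\zeta$. In the first case, let $B=\int_r^\cdot\sigma^{-1}dX^c$. Observing $X$ is equivalent to observing $B$ and the increments of $L^\pm$. Both $\mu$ and $F$ are non-anticipating functionals of these observations, and the functionals do not involve $\theta$.

Given $\Theta=\theta$, formula (B.1) applies with $b=(f(\theta)+\mu)/\sigma$ and $g^\pm=\gamma^\pm(F_-,\theta_-)$. It applies on the set of paths along which $\mu$ is bounded, which has full probability and does not depend on $\theta$. Since $dB-(\mu/\sigma)du=\sigma^{-1}dF^c$, the density is
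$$\ell_{r,t}(F,\theta)\,\exp\Big(\int_r^t\frac{\mu}{\sigma}\,dB-\frac12\int_r^t\frac{\mu^2}{\sigma^2}\,du\Big)$$
up to a constant. The second factor is free of $\theta$ and cancels in Bayes' formula.

In the second case, apply (B.1) to the increments of $(W,L^\pm)$ with $b=0$. The resulting posterior has the stated form. It depends on these increments only through $F$, so it is also the posterior given $F$. ∎

**Lemma B.2.** *Assume that $\int_r^{r'}\sigma^{-2}du<\infty$ or that $f=0$. Suppose that $\zeta$ also determines $\boldsymbol q_r$, and that (2.2) holds on $[r,r']$ with $\pi_t$ the law of $\Theta$ given $(\zeta,F_{[r,t]})$. Then $F_{[r,r']}$ is almost surely a function of $\zeta$ and $(S_t-S_r)_{t\in[r,r']}$.*

*Proof.* Condition on $\zeta$, so that $\pi_r$ is deterministic. Take two copies $F,F'$ that are conditionally independent given the increments of $S$. It suffices to show that $F=F'$.

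The copies have the same jumps, and $F-F'=\lambda\int_r^\cdot(\bar\nu'-\bar\nu)du$. Put
$$n(\theta)=1+\sup_t|\theta_t|,\qquad D_t=\int_r^tw_u|\boldsymbol\nu_u-\boldsymbol\nu'_u|\,du,$$
where $w=1$ if $f=0$ and $w=1+\sigma^{-2}$ otherwise. Below, $C$ is a finite random variable independent of $t$ and $\theta$.

For fixed $\theta$, approximate $f(\theta)/\sigma^2$ by step functions in $L^1(du)\cap L^2(\sigma^2du)$. This shows that the first integrals in $\log\ell$ for the two copies differ by $\lambda\int_r^tf(\theta)\sigma^{-2}(\bar\nu'-\bar\nu)du$. The other terms are Lipschitz in $F$, and there are finitely many jumps. By Fubini's theorem, almost surely, for almost every $t$ and $\pi_r$-almost every $\theta$,
$$|\ell-\ell'|\le(\ell+\ell')\,|\log\ell-\log\ell'|\le C\,(\ell+\ell')\,n(\theta)D_t.$$

By symmetry, suppose that $\pi_r(\ell)\ge\pi_r(\ell')$ at time $t$. Lemma B.1 and the bound $|\boldsymbol\Phi_t|\le Cn$ give
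$$|\pi_t(\boldsymbol\Phi_t)-\pi_t'(\boldsymbol\Phi_t)|=\frac{\big|\pi_r\big((\boldsymbol\Phi_t-\pi'_t(\boldsymbol\Phi_t))(\ell-\ell')\big)\big|}{\pi_r(\ell)}\le CD_t\big(\pi_t(n^2)+\pi_t'(n^2)\big).$$
Each of $\pi_t(n^2)$ and $\pi'_t(n^2)$ is a closed martingale in its own filtration, so it has bounded paths. Then (2.2) yields $|\boldsymbol\nu_t-\boldsymbol\nu_t'|\le CD_t$ for almost every $t$. Since $w$ is integrable, Gronwall's lemma gives $D=0$. ∎

*Proof of Theorem 3.2.* (1) Take an equilibrium and fix $t_*$. Condition on a path $\sigma_{[0,t_*]}$ with no quiet time in $[0,t_*)$. Let $r$ be the supremum of those $s\le t_*$ such that
$$\operatorname{Law}(\Theta\mid S_{[0,t]})=\operatorname{Law}(\Theta\mid F_{[0,t]})\quad\text{for all }t\le s.$$
The identity holds at $0$. It also holds at $r$, by martingale convergence and the absence of jumps at fixed times.

If $r<t_*$, choose $r'\in(r,t_*]$ with $\int_r^{r'}\sigma^{-2}du<\infty$. Apply Lemma B.1 once with $(\zeta,\mu)=(S_{[0,r]},\lambda\bar\nu)$ and once with $(\zeta,\mu)=(F_{[0,r]},0)$. The priors and the likelihoods agree, so the identity extends to $r'$, a contradiction.

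Thus, for each $t$, the two posteriors agree almost surely on $\{\tau\ge t\}$. By (2.2), the inventories of the equilibrium and of $\boldsymbol\nu^*$ solve the same linear differential equation on $[0,\tau)$.

(2) Let $S$ be the price of $\boldsymbol\nu^*$. Clearly $\mathcal F^S\subseteq\mathcal F^F$. Fix $t_*$, condition on $\sigma_{[0,t_*]}$, and consider the times $t\le t_*$ at which $S_{[0,t]}$ determines $F_{[0,t]}$. This set contains $0$, and it is closed under increasing limits because $S-F$ is continuous. If it contains $r<t_*$, then Lemma B.2 with $\zeta=F_{[0,r]}$ shows that it contains an interval $[r,r']$ with $r'>r$. Hence it contains $t_*$. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 4.2

Let $\mathcal H$ be the stated filtration, and let $S$ be the price of $\boldsymbol\nu^{\mathcal H}$. We must show that $\mathcal H\subseteq\mathcal F^S$.

Fix $t_*$ and condition on $\sigma_{[0,t_*]}$. As in Appendix B, this does not change the filters before $t_*$. Outside $E_s\cap\{\tau<t_*\}$, we have $\boldsymbol\nu^{\mathcal H}=\boldsymbol\nu^*$ on $[0,t_*]$, and Lemma B.2 recovers $F$ from $S$. On that event, $\tau$ is now deterministic, and Lemma B.2 recovers $F_{[0,\tau]}$, and hence $\boldsymbol q_\tau$.

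Put $\zeta=(F_{[0,\tau]},\Theta_\tau)$. Given $\zeta$, the process $\Theta_{[\tau,T]}$ is the chain started from $\Theta_\tau$, because $\ell_{0,\tau}$ involves only $\theta_{[0,\tau]}$. Also $\ell_{\tau,t}\to1$ uniformly in $\theta$ as $t\downarrow\tau$. Lemma B.1 and (2.2) therefore give
$$\bar\nu_{\tau+}=\boldsymbol p^\top(G_\tau\boldsymbol q_\tau+\boldsymbol e_\tau F_\tau)+\chi_i(T-\tau)\qquad\text{on }\{\Theta_\tau=\theta_i\}.\tag{C.1}$$

We now read $\bar\nu_{\tau+}$ from the price. Let $I_n=[\tau,\tau+(t_*-\tau)/n]$. Since $\tau$ is quiet, we can choose $\epsilon_n>0$ such that $w_n=(\sigma^2+\epsilon_n)^{-1}$ satisfies $N_n:=\int_{I_n}w_ndu\ge n^2$. Then
$$\frac1{N_n}\int_{I_n}w_n\,dS^c=\frac{\lambda}{N_n}\int_{I_n}w_n\bar\nu\,du+\frac1{N_n}\int_{I_n}w_n\sigma\,dW.$$
The last term has variance at most $1/N_n\le n^{-2}$. So the left side converges almost surely to $\lambda\bar\nu_{\tau+}$.

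As $T-\tau\notin Z$, equation (C.1) identifies $\Theta_\tau$. Lemma B.2, applied with $\zeta$ on $[\tau,t_*]$, recovers the rest of $F$. Hence $\mathcal F^S=\mathcal H$.

Finally, by Lemma B.1 the law of $\Theta$ given $F_{[0,T]}$ is equivalent to its prior, under which every state has positive probability at every time. So $\mathcal F^F_T$ does not determine $\Theta_\tau$ on any non-null event of $\mathcal F^F_T$. If $\mathbb P(E_{s'}\setminus E_s)>0$, the two price filtrations therefore differ. Comparing $s=0$ with $s=T$, and using Theorem 3.2, gives the last assertion. ∎

### C.2. Proof of Corollary 4.3

The process $V$ is a deterministic time change and rescaling of a squared Bessel process of dimension $4\beta v/\varsigma^2$. Under Feller's condition it stays positive, so no time is quiet. Otherwise its first zero has a positive density on $(0,\infty)$; see [11].

No time before this zero is quiet, and we claim that the zero itself is. By the strong Markov property, we may start $V$ at $0$. Itô's formula gives
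$$\log\Big(1+\frac{V_t}{\epsilon}\Big)=\int_0^t\Big(\frac{\beta(v-V)}{V+\epsilon}-\frac{\varsigma^2V}{2(V+\epsilon)^2}\Big)du+\int_0^t\frac{\varsigma\sqrt V}{V+\epsilon}\,dB.$$
On $\{\int_0^tV^{-1}du<\infty\}$, the drift and the quadratic variation on the right are bounded uniformly in $\epsilon$. The right side is thus bounded in probability on that event. The left side tends to infinity as $\epsilon\downarrow0$, since $V_t>0$ almost surely. So the event is null for every $t>0$.

It follows that $\mathbb P(E_s)$ is continuous and strictly increasing in $s$, and Theorem 4.2 applies. ∎

### C.3. Proof of Theorem 4.4

Let $\mathcal H$ be the stated filtration. For $t\ge s$, formula (2.2) reads
$$\bar\nu_t=\boldsymbol p^\top(G_t\boldsymbol q_t+\boldsymbol e_tF_t)+\chi_i(T-t)\qquad\text{on }\{\Theta_t=\theta_i\}.$$
The jumps of $S$ give $F$, and the right derivative of $S-F$ gives this càdlàg version of $\lambda\bar\nu$. Since $F_{[0,s]}$ determines $\boldsymbol q_s$ and $T-s\notin Z$, the value $\bar\nu_s$ identifies $\Theta_s$.

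After $s$, a transition from $\theta_i$ to $\theta_j$ at time $t$ makes $\bar\nu-\boldsymbol p^\top\boldsymbol eF$ jump by $\chi_j(T-t)-\chi_i(T-t)$. This process has no other jumps. Almost surely no transition occurs at the finitely many times with $T-t\in Z$. So each transition is detected and its destination is identified, and $\mathcal F^S=\mathcal H$. The filtrations differ for different $s$, since $F$ does not determine $\Theta_s$. ∎

### C.4. Proof of Proposition 4.5

For any order flow, the jumps of $S$ reveal $F$, so $\bar\nu$ has an $\mathcal F^S$-predictable version. We repeatedly use the fact that a maximizer which lies in a smaller admissible class is also the maximizer in that class.

(1) In a $\delta$-equilibrium, $\bar\nu$ and all the uninformed rates are $\mathcal F^S$-predictable. Hence so is $R_1^{\mathcal G}\mu$, which must then equal $R_1^{\mathcal F^S}\mu$. The converse is immediate.

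(2) If $\mathcal F^F\subseteq\mathcal H$, the price of $\boldsymbol\nu^{\mathcal H}$ satisfies $\mathcal F^S\subseteq\mathcal H$. For $K=1$, the rate $\boldsymbol\nu^{\mathcal H}=\bar\nu$ is $\mathcal F^S$-predictable, so it is an equilibrium. Conversely, every equilibrium is of this form with $\mathcal H=\mathcal F^S$. The last claim follows from (1) and Proposition 2.2.

(3) The condition in (1) defines a closed subset of $\mathbb H^2$, so it suffices to show that $\boldsymbol\nu^*$ violates it. Suppose that it holds, and let $\mu=A+\lambda\bar\nu^*$.

Best responses are given by (2.1) with $\lambda=0$ and with $\mu$ in place of $A$. In that case $G$ is diagonal; call the kernel $\boldsymbol\rho_0$. Then $\int_t^T\rho_0^1(t,u)\mathbb E[\mu_u\mid\mathcal G_t]du$ is $\mathcal F^F_t$-measurable for almost every $t$. Multiply by $2a_1/(T-t)$ and let $t\uparrow T$. The limit in $L^1$ is
$$h(\Theta_{T-})-\kappa F_{T-}+\lambda\boldsymbol p^\top G_T\boldsymbol q_T.$$
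So $\Theta_{T-}$ is $\mathcal F^F_T$-measurable. This contradicts the equivalence of posterior and prior. ∎

## Appendix D. Proofs for Section 5

**Lemma D.1.** *Let $c$ be Lipschitz on $[0,T]$ with $c(0)\ne0$, let $k$ be a bounded measurable kernel, and let $t_0\in(0,T)$. There exist a filtration $\mathcal G$, a $\mathcal G$-Brownian motion $W$, and a fair sign $\xi$ with the following properties. The sign is independent of $W$ and is $\mathcal G_{s_0}$-measurable for some $s_0<t_0$. With $m_t=\mathbb E[\xi\mid\mathcal G_t]$, the filtration $\mathcal G$ is generated by*
$$X_t=W_t+\int_0^t\Big(c(s)m_s+\int_0^sk(s,u)m_u\,du\Big)ds.$$

*Proof.* **Construction.** Take $W$ and $\xi$ independent. Choose $s_0\in(0,t_0)$ with $8|c(0)|\sqrt{s_0}\le1$. For $n\ge1$, let $s_n=2^{-n}s_0$, let $I_n=[s_n,s_{n-1})$, and let $\Delta_n$ denote the increment over $I_n$.

Let $\psi_n(x)=1$ if $\operatorname{dist}(x,\mathbb Z)<(1+2^{-n})/4$, and $\psi_n(x)=-1$ otherwise. Its mean over a period is $2^{-n}$. Starting from $b_0=1$ and $\xi_0=\xi$, define
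$$d_n=4c(0)\,2^{-n}s_nb_{n-1},\qquad\varepsilon_n=\psi_n(\Delta_nW/d_n),\qquad b_n=b_{n-1}\mathbb E\varepsilon_n,\qquad\xi_n=\xi_{n-1}\varepsilon_n.$$

Let $\psi$ be 1-periodic with $|\psi|\le1$ and mean $\bar\psi$. The primitive of $\psi(\cdot/d)-\bar\psi$ is bounded by $|d|$, so integration by parts against the Gaussian density gives
$$\big|\mathbb E\,\psi\big((x+W_v)/d\big)-\bar\psi\big|\le|d|/\sqrt v.\tag{D.1}$$
By induction, $|\mathbb E\varepsilon_n-2^{-n}|\le2^{-n-1}$. Hence $0<b_n\le1$, and the construction is well defined.

Let $\mathcal G$ be generated by $W$ and by revealing each $\xi_n$ at time $s_n$. For $t\in I_n$, this information is that of $W_{[0,t]}$ and $\xi_n$. Since $\xi_n$ is a fair sign independent of $W$, the process $W$ is a $\mathcal G$-Brownian motion. Since $\xi=\xi_n\varepsilon_n\cdots\varepsilon_1$,
$$m_t=\xi_nb_{n-1}\,\mathbb E[\varepsilon_n\mid W_{[0,t]}],\qquad t\in I_n.\tag{D.2}$$
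In particular, $|m_t|\le b_n$ for $t\le s_n$.

**Decoding the signs.** By (D.1) and (D.2),
$$\int_{I_n}|m_t-\xi_n2^{-n}b_{n-1}|\,dt\le2|d_n|\sqrt{s_n},\qquad\int_0^{s_{n-1}}|m_t|\,dt=O(|d_n|).$$
As $c$ is Lipschitz and $k$ is bounded, it follows, with deterministic constants, that
$$\frac{\Delta_nX}{d_n}=\frac{\Delta_nW}{d_n}+\frac{\xi_n}4+O(2^{-n/2}).$$
Therefore
$$\sin(2\pi\Delta_nX/d_n)=\xi_n\cos(2\pi\Delta_nW/d_n)+O(2^{-n/2}).$$
The sign of the left side is $\xi_n\varepsilon_n=\xi_{n-1}$, unless $\operatorname{dist}(\Delta_nW/d_n,\mathbb Z)$ is within $O(2^{-n/2})$ of $1/4$. By (D.1), that event has probability $O(2^{-n/2})$. By the Borel–Cantelli lemma, almost surely $\xi_{n-1}$ equals this sign for all large $n$.

**Inversion.** Fix $t>0$, and take two copies of the construction that are conditionally independent given $X_{[0,t]}$. By the previous step, their signs agree for all large indices.

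Suppose that they agree for all indices $j\ge n$. For $u\in I_j$, formula (D.2) is Lipschitz in $W_u-W_{s_j}$ with constant $(s_{j-1}-u)^{-1/2}$. This function of $u$ is integrable over $(0,s_0)$, because $\sum_j\sqrt{s_j}<\infty$. Since the copies share $X$, we also have $|W_u-W'_u|\le C\int_0^u|m-m'|\,ds$. Gronwall's lemma gives $W=W'$ on $[0,s_{n-1}\wedge t]$.

If $s_{n-1}\le t$, this implies $\varepsilon_n=\varepsilon'_n$, and so $\xi_{n-1}=\xi'_{n-1}$. We continue by induction, noting that $m=\xi$ after $s_0$. The copies agree up to time $t$, so $\mathcal G=\mathcal F^X$. ∎

*Proof of Theorem 5.1.* Let $\boldsymbol\rho_0$ be the kernel in (2.1) for $\lambda=0$. By continuity, we can choose $0<t_0<t_1<T$ such that $\boldsymbol p^\top\boldsymbol\rho(0,\cdot)$ and $\boldsymbol p^\top\boldsymbol\rho_0(0,\cdot)$ are positive on $[0,t_1]$.

(1) Let $A=\xi\mathbf 1_{[t_0,t_1)}$. Solving the linear equation (2.1) for $\boldsymbol q$ gives
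$$\bar\nu^{\mathcal G}_t=b(t)+c(t)m_t+\int_0^tk(t,u)m_u\,du,\qquad c(t)=\int_t^T\boldsymbol p^\top\boldsymbol\rho(t,u)\mathbf 1_{[t_0,t_1)}(u)\,du.$$
The bounded deterministic functions $b,c,k$ do not depend on the probability space, $c$ is Lipschitz, and $c(0)>0$. Use the space of Lemma D.1 for $(\lambda c,\lambda k)$.

The price of $\boldsymbol\nu^{\mathcal G}$ is $X+\int A\,du$ plus a deterministic function. Before $t_0$ it reveals $X$, and hence $\xi$. It therefore reveals $X$ at all times and generates $\mathcal G$. So $\boldsymbol\nu^{\mathcal G}$ is an equilibrium, and its price determines $\xi$ at time $s_0<t_0$.

Whether the price of $\boldsymbol\nu^*$ generates $\mathcal F^F$ depends only on the law of $(A,W)$. Assumption 2.3 holds in the filtration $\sigma(\xi)\vee\mathcal F^W$, with $\Theta=A$, $f(\theta)=\theta$, $\sigma=1$ and $\alpha=0$. By Theorem 3.2, $\boldsymbol\nu^*$ is an equilibrium too. Its price is independent of $\xi$ before $t_0$, so the two equilibria differ.

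(2) Let $\mu=\xi\mathbf 1_{[t_0,t_1)}$ and $v=\sum_kp_kR_k^{\mathcal G}\mu$. As in (1), now with the kernel $\boldsymbol\rho_0$,
$$v_t=\tilde b(t)+\tilde c(t)m_t+\int_0^t\tilde k(t,u)m_u\,du,\qquad\tilde c(0)>0.$$
Use the space of Lemma D.1 for $(-\lambda\tilde c,-\lambda\tilde k)$, and set $A=\mu-\lambda v$, which is bounded.

Then $F$ is $X+\int\mu\,du$ plus a deterministic function, so $\mathcal F^F=\mathcal G$. Any equilibrium must have $\mathcal F^S=\mathcal G$, and must therefore be the $\mathcal G$-solution. By construction, that solution is $(R_k^{\mathcal G}\mu)_{k\le K}$, and its price is $S_0+W+\int\mu\,du$. This price is independent of $\xi$ before $t_0$, whereas $\xi$ is $\mathcal G_{s_0}$-measurable. Hence $\mathcal F^S\ne\mathcal G$, a contradiction. ∎

## References

[1] D. F. Allinger and S. K. Mitter, *New results on the innovations problem for non-linear filtering*, Stochastics 4 (1981).

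[2] V. E. Beneš, *Nonexistence of strong nonanticipating solutions to stochastic DEs: implications for functional DEs, filtering, and control*, Stochastic Process. Appl. 5 (1977).

[3] P. Cardaliaguet and C.-A. Lehalle, *Mean field game of controls and an application to trade crowding*, Math. Financ. Econ. 12 (2018).

[4] P. Casgrain and S. Jaimungal, *Mean field games with partial information for algorithmic trading*, arXiv:1803.04094.

[5] P. Casgrain and S. Jaimungal, *Mean-field games with differing beliefs for algorithmic trading*, Math. Finance 30 (2020).

[6] A. Cecchin, M. Fischer, C. Fontana and G. Lanaro, *Weak equilibria of a mean-field market model under asymmetric information*, arXiv:2504.09356.

[7] P. Casgrain and S. Jaimungal, *Trading algorithms with learning in latent alpha models*, Math. Finance 29 (2019). (The origin of the latent alpha examples in [4].)

[8] W. Feller, *Two singular diffusion problems*, Ann. of Math. 54 (1951). (The condition in Corollary 4.3.)

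[9] G. Fu, P. Graewe, U. Horst and A. Popier, *A mean field game of optimal portfolio liquidation*, Math. Oper. Res. 46 (2021).

[10] T. T. Georgiou and A. Lindquist, *The separation principle in stochastic control, redux*, IEEE Trans. Automat. Control 58 (2013).

[11] A. Göing-Jaeschke and M. Yor, *A survey and some generalizations of Bessel processes*, Bernoulli 9 (2003).

[12] S. L. Heston, *A closed-form solution for options with stochastic volatility with applications to bond and currency options*, Rev. Financ. Stud. 6 (1993). (The volatility model in Corollary 4.3.)

[13] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[14] D. M. Kreps, *A note on "fulfilled expectations" equilibria*, J. Econom. Theory 14 (1977).

[15] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I, II*, 2nd ed., Springer, 2001.

[16] E. Neuman and M. Voß, *Trading with the crowd*, Math. Finance 33 (2023).

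[17] R. Radner, *Rational expectations equilibrium: generic existence and the information revealed by prices*, Econometrica 47 (1979).

[18] B. S. Tsirelson, *An example of a stochastic differential equation having no strong solution*, Theory Probab. Appl. 20 (1975).
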